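# LC-Minimax: Adversarial Linear Contextual Bandits Are as Easy as Stochastic Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with i.i.d. contexts. Under a margin condition, the regret can be far below $\sqrt T$ when the loss parameter is fixed, whereas the known worst-case guarantees for adversarial parameters have order $\sqrt T$. We show that this difference is not inherent. For every compact convex parameter set $\Theta\subset\mathbb R^d$, we give an algorithm whose regret against any adaptive sequence in $\Theta$ is $O\big(d^7\log^4(T)(\mathfrak R^{\rm sto}_T+1)\big)$. Here $\mathfrak R^{\rm sto}_T$ is the *stochastic* minimax regret over $\Theta$ with a *known* context distribution. The algorithm does not know the context distribution, and the bound holds for all such distributions. Consequently, a margin condition on $\Theta$ with exponent $\beta\in(0,1]$ gives adversarial regret $\widetilde O(T^{1/(2+\beta)})$. This improves to $\widetilde O(T^{(1-\beta)/2})$ if the optimal arms span the feature space. Both exponents are optimal. The general algorithm is not computationally efficient, but for $\beta=1$ with spanning optimal arms, a simple greedy algorithm has adversarial regret $O(\log T)$.

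## 1 Introduction

In a linear contextual bandit, a learner repeatedly observes a context and selects an arm whose mean loss is linear in a known feature vector. The loss parameter is fixed in the stochastic regime and changes arbitrarily in the adversarial regime.

Best-of-both-worlds (BoBW) algorithms have a guarantee for each regime. The LC-Tsallis-INF of Kato and Ito (2025) has regret $\widetilde O(T^{1/(2+\beta)})$ in the stochastic regime under a margin condition with exponent $\beta$, and $O(\sqrt T)$ in the adversarial regime. The faster rate comes from a self-bounding argument, which needs one policy to be nearly best throughout the game.

The margin condition, however, only describes how contexts are spread around a decision boundary. It remains meaningful when an adversary moves that boundary in every round. We therefore ask whether fast rates require a fixed parameter at all.

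We show that they do not. Any rate attainable in the stochastic regime on a convex parameter set is attainable against an adversary on the same set, up to a factor polynomial in $d$ and $\log T$. This holds even if the stochastic learner knows the context distribution and the learner facing the adversary does not.

### 1.1 Problem setting

There are $T\ge3$ rounds, $K$ arms, a context space $\mathcal X$, and a known feature map $\phi:[K]\times\mathcal X\to\mathcal Z\subset\mathbb R^d$. Round $t$ proceeds as follows.

1. Nature chooses $\theta_t\in\Theta$, using the past and possibly its own randomness.
2. The learner observes $X_t\sim\mathcal G$, drawn independently of everything earlier.
3. The learner selects an arm $A_t$, with feature $z_t=\phi(A_t,X_t)$.
4. The learner incurs and observes a loss $\ell_t$.

**Assumption 1.1 (Linear models).** Given the past, $\theta_t$, $X_t$ and $A_t$, the mean of $\ell_t$ is $\langle z_t,\theta_t\rangle$.

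As in Kato and Ito (2025), performance is measured by the pseudo-regret
$$R_T=\max_{\pi^*:\mathcal X\to[K]}\mathbb E\sum_{t=1}^T\big\langle z_t-\phi(\pi^*(X_t),X_t),\theta_t\big\rangle .$$

### 1.2 Contributions

Our main result, Theorem 4.1, bounds the adversarial regret of one algorithm by $O(d^7\log^4T)$ times one plus the stochastic minimax regret, for every $\mathcal G$. It has no additive $\sqrt T$ term and no dependence on $K$. It needs no simulator, finite support, exploration policy or eigenvalue condition, and it does not enlarge $\Theta$.

Thus stochastic upper bounds that are uniform over a convex set become adversarial upper bounds. Theorems 4.2 and 4.3 use this to determine the adversarial exponents under a margin condition. Theorem 4.4 gives a practical algorithm for the logarithmic case.

**Table 1.** Dependence on $T$ of the regret in the *adversarial* regime. Logarithmic factors are omitted except for LC-Greedy.

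| | Needs $\mathcal G$ | General | Margin | Margin and spanning |
|---|---|---|---|---|
| Kato and Ito (2025) | yes | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Liu et al. (2023); van Erven et al. (2025) | no | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| LC-Minimax (Theorems 4.1, 4.2) | no | $\mathfrak R^{\rm sto}_T+1$ | $T^{\frac1{2+\beta}}$ | $T^{\frac{1-\beta}2}$ |
| LC-Greedy (Theorem 4.4) | no | – | – | $\log T$ for $\beta=1$ |
| Lower bounds | | $\mathfrak R^{\rm sto}_T$ | $T^{\frac1{2+\beta}}$ | $T^{\frac{1-\beta}2}$ |

### 1.3 Related work

Neu and Olkhovskaya (2020) obtain $\widetilde O(\sqrt T)$ adversarial regret when $\mathcal G$ is known. Liu et al. (2023) and van Erven et al. (2025) remove this knowledge, and Banihashem and Hajiaghayi (2026) obtain the same rate oracle-efficiently for general policy classes. Smaller bounds are known for small losses (Olkhovskaya et al., 2023) and under self-bounding constraints (Kuroki et al., 2024; Kato and Ito, 2025). We assume neither.

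Fast stochastic rates under margin or spanning conditions appear in Goldenshluger and Zeevi (2009, 2013), Bastani et al. (2021) and Papini et al. (2021). With full information, Huang et al. (2017) obtain logarithmic adversarial regret on curved decision sets when the average loss vector stays away from zero.

The closest results compare the two regimes in general games. Lattimore (2022) shows that their regret exponents agree in partial monitoring with finitely many actions. Foster et al. (2022) bound adversarial regret by the decision-estimation coefficient of the convexified model class. Neither result gives our fast rates: the first concerns a fixed finite action set, and the second can be loose below $\sqrt T$ (Section 4.3).

Our proof uses information-theoretic analysis and minimax duality (Russo and Van Roy, 2016; Bubeck et al., 2015; Lattimore and Szepesvári, 2019). It also uses the representation of policies by mean features (Hanna et al., 2023), barycentric spanners (Awerbuch and Kleinberg, 2004) and optimal designs (Kiefer and Wolfowitz, 1960).

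**Notation.** We write $\|u\|_M^2=u^\top Mu$ and $\|u\|_\Theta=\max_{\theta\in\Theta}|\langle\theta,u\rangle|$. Unless stated otherwise, $C$ is a universal constant that may change between lines.

## 2 Preliminaries

### 2.1 Boundedness of variables

**Assumption 2.1.** The set $\Theta$ is known, compact and convex. We have $|\ell_t|\le1$, and $|\langle z,\theta\rangle|\le1/2$ for all $z\in\mathcal Z$ and $\theta\in\Theta$.

The constant $1/2$ keeps $\pm1$-valued losses noisy. By projecting the features, we may assume that $\Theta$ spans $\mathbb R^d$, so that $\|\cdot\|_\Theta$ is a norm.

### 2.2 Assumptions on contexts

A policy $\pi$ maps contexts to distributions over arms. With $X\sim\mathcal G$, $A\sim\pi(X)$ and $z=\phi(A,X)$, let
$$w(\pi)=\mathbb E[z],\qquad\Sigma(\pi)=\mathbb E[zz^\top].$$
Let $\pi_\theta(x)$ minimize $\langle\phi(a,x),\theta\rangle$ over $a$, with ties broken by index. Define
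$$\Delta_\theta(a\mid x)=\langle\phi(a,x)-\phi(\pi_\theta(x),x),\theta\rangle,\qquad \mathrm{gap}_\theta(x)=\min_{a\ne\pi_\theta(x)}\Delta_\theta(a\mid x).$$

The main theorem assumes nothing about $\mathcal G$. Its applications use two conditions.

**Definition 2.2.** A parameter $\theta$ satisfies the *margin condition* with constants $\beta,\Delta_*>0$ if
$$\mathbb P(\mathrm{gap}_\theta(X)\le h)\le\tfrac12(h/\Delta_*)^\beta\qquad\text{for all }h\in[0,\Delta_*].$$
It satisfies the *spanning condition* with constant $\lambda\in(0,1]$ if $\Sigma(\pi_\theta)\succeq\lambda zz^\top$ for all $z\in\mathcal Z$.

For example, suppose that one coefficient, such as a price effect, is bounded away from zero on $\Theta$. Suppose also that the difference of the corresponding feature between any two arms has a bounded density, given the other features. Then the margin condition holds on all of $\Theta$ with $\beta=1$.

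### 2.3 Stochastic and adversarial regimes

In the **adversarial regime**, nature is restricted only by Assumptions 1.1 and 2.1. In the **stochastic regime**, it must also use one parameter and one conditional loss distribution in all rounds.

Let $\mathfrak R_T^{\rm adv}(\mathcal G)$ and $\mathfrak R_T^{\rm sto}(\mathcal G)$ be the minimax regrets of the two regimes. In both, the infimum is over algorithms that know $\mathcal G$, $\Theta$ and $T$.

## 3 Algorithm: LC-Minimax

### 3.1 Discretization

We fix three finite sets.

- $\Theta_0\subset\Theta$ is a $1/T$-net for the seminorm $\sup_{z\in\mathcal Z}|\langle z,\cdot\rangle|$.
- $\mathcal N$ is a $1/T$-net of the unit ball of $\|\cdot\|_\Theta$.
- Let $\mathcal Q$ be the set of functions $g(z)=\langle\alpha,z\rangle+z^\top Mz$ on $\mathcal Z$ with $\sup|g|\le1$. The class $\Pi_0$ contains the policy $x\mapsto\arg\min_a g(\phi(a,x))$ for each $g$ in a $1/(2T)$-net of $\mathcal Q$ in the supremum norm.

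Volume bounds give $\log|\Theta_0|,\log|\mathcal N|=O(d\log T)$ and $\log|\Pi_0|=O(d^2\log T)$. The *signal* $O_t$ is a point of $\mathcal N$ nearest to $\ell_tz_t$.

### 3.2 Confidence set for the context distribution

For $\pi\in\Pi_0$, $\theta\in\Theta_0$ and $\delta\in\Theta_0-\Theta_0$, write $z=\phi(\pi(x),x)$ and consider the following functions of $x$:
$$\Delta_\theta(\pi(x)\mid x),\qquad\langle\delta,z\rangle,\qquad\langle\delta,z\rangle\langle\theta,z\rangle.\tag{1}$$
Let $\mathcal H$ consist of these functions and their squares. All take values in $[-1,1]$.

Let $\widehat h$ be the average of $h$ over $X_1,\dots,X_n$, rounded to the nearest multiple of $1/T$. With $\rho_n=3\log(2T|\mathcal H|)/n$, define
$$\mathfrak C_n=\Big\{\mathcal G':\ |\widehat h-\mathbb E_{\mathcal G'}h|\le\sqrt{\rho_n\mathbb E_{\mathcal G'}h^2}+\rho_n\ \text{ for all }h\in\mathcal H\Big\}.$$
Bernstein's inequality and a union bound give $\mathbb P(\mathcal G\in\mathfrak C_n)\ge1-1/T$.

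### 3.3 Minimax play in epochs

A *table* is a deterministic rule that selects a member of $\Pi_0$ in each round of an epoch, given the earlier selections and signals of that epoch. There are finitely many tables.

> **Algorithm 1 (LC-Minimax).** Play arbitrarily in round 1. For $n=1,2,4,\dots$, play rounds $n+1,\dots,\min\{2n,T\}$ as follows.
>
> 1. Form $\mathfrak C_n$. If it is empty, play arbitrarily.
> 2. Find a distribution over tables that minimizes the worst-case regret of the epoch, over all $\mathcal G'\in\mathfrak C_n$ and all strategies of nature.
> 3. Draw a table from this distribution and follow it.

The minimum exists because the objective is lower semicontinuous on a simplex. Only finitely many sets $\mathfrak C_n$ can occur, so the algorithm is measurable.

## 4 Regret analysis

**Theorem 4.1 (General regret bound).** Under Assumptions 1.1 and 2.1, for every $\mathcal G$ and every adversarial strategy of nature, LC-Minimax satisfies
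$$R_T\le C\,d^7\log^4(T)\,\big(\mathfrak R_T^{\rm sto}(\mathcal G)+1\big).$$
In particular,
$$\mathfrak R_T^{\rm sto}(\mathcal G)\le\mathfrak R_T^{\rm adv}(\mathcal G)\le C\,d^7\log^4(T)\,\big(\mathfrak R_T^{\rm sto}(\mathcal G)+1\big).$$

The proof is in Appendices A and B. It has four steps.

1. Small stochastic regret forces the optimal mean loss to be smooth in every direction that cheap policies cannot measure.
2. Comparators can be chosen so that their suboptimality is stable in those directions, even at the boundary of $\Theta$.
3. Against a prior over adversaries, the learner improves on the posterior mean of the comparator. This earns negative regret, which pays for exploration.
4. The improvement uses a menu of $2d+1$ policies that changes $O(d^2\log T)$ times in expectation. Hence only a few numbers describing the unknown context distribution matter. This avoids paying the estimation error $n^{-1/2}$ in every round.

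### 4.1 Regret under a margin condition

In this subsection, $\widetilde O$ hides logarithms and factors depending on $d,\beta,\Delta_*,\lambda$. The proofs are in Appendix C.

**Theorem 4.2 (Upper bounds in the adversarial regime).** Suppose that every $\theta\in\Theta$ satisfies the margin condition with common constants $\beta\in(0,1]$ and $\Delta_*$.

(i) LC-Minimax has adversarial regret $\widetilde O(T^{1/(2+\beta)})$.

(ii) If every $\theta\in\Theta$ also satisfies the spanning condition with a common $\lambda$, its adversarial regret is $\widetilde O(T^{(1-\beta)/2})$.

**Theorem 4.3 (Lower bounds).** For each $\beta\in(0,1]$, there are instances with $d=K=2$, independent of $T$, that satisfy the hypotheses of (i) and (ii), respectively, and for which $\mathfrak R_T^{\rm sto}+1$ is $\Omega(T^{1/(2+\beta)})$ and $\Omega(T^{(1-\beta)/2})$.

So the exponent that Kato and Ito (2025) obtain for stochastic losses is, for $\beta\le1$, the minimax exponent of both regimes under the margin condition alone.

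### 4.2 A practical algorithm with logarithmic regret

For $r>0$, let $\Theta^+$ be the closed Euclidean $r$-neighborhood of $\Theta$.

> **Algorithm 2 (LC-Greedy).** Set $m_0=0$. In round $t$:
>
> 1. Let $\vartheta_t$ be the Euclidean projection of $\bar m_t=\frac1t\sum_{s=0}^{t-1}m_s$ onto $\Theta^+$.
> 2. Play $A_t=\pi_{\vartheta_t}(X_t)$.
> 3. Set $m_t=m_{t-1}+(\ell_t-\langle z_t,m_{t-1}\rangle)z_t$.

The estimator is averaged least mean squares with a constant step size (see Bach and Moulines, 2013). Each round takes $O(dK)$ operations and one projection.

**Theorem 4.4.** Suppose that $\|z\|_2\le1$ on $\mathcal Z$. Suppose also that every $\theta\in\Theta^+$ satisfies the margin condition with $\beta=1$ and a common $\Delta_*$, and that $\Sigma(\pi_\theta)\succeq\lambda I$ on $\Theta^+$. Then LC-Greedy has adversarial regret $O(\log T)$, with a constant depending only on $\lambda,\Delta_*,r$.

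The proof is in Appendix D.

### 4.3 Discussion

**Convexity.** By randomizing, nature can imitate any fixed parameter in the convex hull of its parameter set. For a nonconvex compact set, Theorem 4.1 therefore identifies the adversarial minimax regret with the stochastic minimax regret of the hull, up to the same factors.

**The decision-estimation coefficient.** The upper bound of Foster et al. (2022) is at least of order $T\,\mathrm{dec}_\gamma+\gamma$, where $\mathrm{dec}_\gamma$ trades regret against $\gamma$ times a squared Hellinger distance. Consider the first instance of Appendix C.2 and a policy that plays arm 2 with probability $p$. Its regret is at least $p/8$ at $s=-1/2$ and at least $c-p$ at $s=1/2$, for some $c>0$. The squared Hellinger distance between these two models is at most $2p$. Hence $\mathrm{dec}_\gamma=\Omega(1/(1+\gamma))$, and that bound is $\Omega(\sqrt T)$. The true exponent is $1/(2+\beta)$.

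**Scope.** Theorem 4.1 compares worst cases over $\Theta$, rather than individual parameters. If $\Theta$ contains a hard stochastic subproblem, both regimes are hard. We make no claim when $\theta_t$ leaves $\Theta$.

## 5 Conclusion

With i.i.d. contexts and a convex parameter set, adversarial losses and an unknown context distribution together cost only a factor polynomial in $d$ and $\log T$. This holds at every rate, down to polylogarithmic regret. We have not optimized the factor $d^7\log^4T$. Its correct order, and whether a polynomial-time algorithm can satisfy Theorem 4.1, remain open.

## Appendix A. Preliminaries for the proof of Theorem 4.1

Fix $\mathcal G$, and put $V=\mathfrak R^{\rm sto}_T(\mathcal G)+1$ and $v=V/T$. Policies form a weak\*-compact convex set, so the set of pairs $(w(\pi),\Sigma(\pi))$ is compact and convex. Let $\mathcal K$ be the set of all $w(\pi)$.

For $\zeta,\zeta',\delta\in\mathbb R^d$ and $w\in\mathcal K$, define
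$$\Phi(\zeta)=\min_{w\in\mathcal K}\langle\zeta,w\rangle,\qquad\Delta_\zeta(w)=\langle\zeta,w\rangle-\Phi(\zeta),$$
$$J(\zeta,\zeta')=\Phi(\zeta+\zeta')-\Phi(\zeta)-\Phi(\zeta'),\qquad Q_{\zeta,\epsilon}(\delta)=\max_{\pi:\,\Delta_\zeta(\pi)\le\epsilon}\|\delta\|^2_{\Sigma(\pi)}.$$
A function on $\mathcal K$ is applied to a policy through $w(\pi)$. The gap $\Delta_\zeta(w)$ is sublinear in $\zeta$ and lies in $[0,1]$ for $\zeta\in\pm\Theta$. For every $w\in\mathcal K$,
$$J(\zeta,\zeta')=\min_{w'\in\mathcal K}\{\Delta_\zeta(w')+\Delta_{\zeta'}(w')\}=\Delta_\zeta(w)+\Delta_{\zeta'}(w)-\Delta_{\zeta+\zeta'}(w).\tag{2}$$
Mixing a policy with an optimal one shows that
$$Q_{\zeta,\epsilon'}(\delta)\le(\epsilon'/\epsilon)\,Q_{\zeta,\epsilon}(\delta)\qquad\text{for }\epsilon'\ge\epsilon>0.\tag{3}$$
We often use the identity $\mu\Theta+\mu'\Theta=(\mu+\mu')\Theta$ for $\mu,\mu'\ge0$.

### A.1 Small stochastic regret implies smoothness

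**Lemma A.1.** For each $\theta\in\Theta$, there is a policy $\bar\pi_\theta$ with $\Delta_\theta(\bar\pi_\theta)\le v$ and the following property. If $\theta',\theta''\in\Theta$ are both within $1/(4\sqrt T)$ of $\theta$ in $\|\cdot\|_{\Sigma(\bar\pi_\theta)}$, then $J(\theta',\theta'')\le4v$.

*Proof.* Take an algorithm with stochastic regret at most $V$ on $\Theta$. Let $P_\theta$ be the law of its history under $\pm1$-valued losses with parameter $\theta$. Let $\bar\pi$ be the average of its $T$ history-dependent policies, and set $\bar\pi_\theta=\mathbb E_\theta\bar\pi$. Then $\Delta_\theta(\bar\pi_\theta)=\mathbb E_\theta\Delta_\theta(\bar\pi)\le v$.

Two $\pm1$ variables with means $a,a'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(a-a')^2$. By the chain rule, $\mathrm{KL}(P_\theta\|P_{\theta'})\le1/12$, and likewise for $\theta''$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_{\theta'},P_{\theta''})\le1/2$. By (2),
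$$2v\ge\mathbb E_{\theta'}\Delta_{\theta'}(\bar\pi)+\mathbb E_{\theta''}\Delta_{\theta''}(\bar\pi)\ge\tfrac12J(\theta',\theta'').\qquad\square$$

**Lemma A.2.** Let $\mu>0$ and $\zeta,\zeta+\delta\in\mu\Theta$. Suppose that
$$\eta:=256\big(\mu v+VQ_{\zeta,\epsilon}(\delta)/\mu\big)\le\epsilon.$$
Then $J(\zeta,\zeta+\delta)\le2\eta$. If also $\zeta-\delta\in\mu\Theta$, then $J(\zeta-\delta,\zeta+\delta)\le2\eta$.

*Proof.* Dividing $\zeta,\delta,\epsilon$ by $\mu$ reduces the claim to $\mu=1$. Write $Q=Q_{\zeta,\epsilon}(\delta)$, and let $m$ be the least positive even integer with $m\ge8\sqrt{TQ}$. Then $m^2\le128TQ+8$, so $2m^2v\le\eta$. Put
$$\zeta_j=\zeta+j\delta/m,\qquad F_j=\Phi(\zeta_j),\qquad D_j=2F_j-F_{j-1}-F_{j+1}=J(\zeta_{j-1},\zeta_{j+1}).$$

We show by induction that $D_1,\dots,D_{m-1}\le4v$. Suppose this holds for $D_1,\dots,D_j$, where $0\le j\le m-2$. The sequence $G_k=\langle\zeta_k,w(\bar\pi_{\zeta_j})\rangle$ is affine in $k$, with $G_j\le F_j+v$ and $G_{j+1}\ge F_{j+1}$. Therefore
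$$\Delta_\zeta(\bar\pi_{\zeta_j})=(j+1)G_j-jG_{j+1}-F_0\le(j+1)v+\sum_{k=1}^jkD_k\le2m^2v\le\epsilon.$$
It follows that $\|\zeta_{j+2}-\zeta_j\|^2_{\Sigma(\bar\pi_{\zeta_j})}\le4Q/m^2\le1/(16T)$. Lemma A.1 gives $D_{j+1}\le4v$, completing the induction. Hence
$$J(\zeta_0,\zeta_m)=\sum_{k=1}^{m-1}\min\{k,m-k\}D_k\le m^2v.$$

In the two-sided case, the same induction handles negative indices, and Lemma A.1 at $\zeta_0$ gives $D_0\le4v$. Summing over $2m$ steps gives the bound $4m^2v\le2\eta$. $\square$

### A.2 Comparators with stable gaps

From now on, $\kappa>0$ is at most a sufficiently small universal constant, and
$$b\ge dv\log(T)/\kappa^3.\tag{4}$$
Constants denoted by $C$ do not depend on $\kappa$ or $b$.

Call $w\in\mathcal K$ *centered* if some $\theta^\circ\in\Theta$ satisfies $\Delta_{\theta^\circ}(w)=0$ and
$$k\theta^\circ-\theta\in(k-1)\Theta\qquad\text{for all }\theta\in\Theta\text{ and all }k\ge2(d+1)\big(1+\Delta_\theta(w)/b\big).\tag{5}$$

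**Lemma A.3.** For each $\theta^\star\in\Theta$, there is a centered $w$ with $\Delta_{\theta^\star}(w)\le b\log T+1/T$.

*Proof.* Let $a=(d+1)/b$. Integrals are taken over $\Theta$, with Lebesgue measure on its affine hull. Choose $w\in\mathcal K$ to maximize
$$\log\int\exp(-a\Delta_\xi(w))\,d\xi-a\Delta_{\theta^\star}(w).$$
Let $m\in\Theta$ be the mean of the density proportional to the integrand. First-order optimality says that $w$ minimizes $\langle m+\theta^\star,\cdot\rangle$. Set $\theta^\circ=(m+\theta^\star)/2$, so that $\Delta_{\theta^\circ}(w)=0$.

An optimal point for $\theta^\star$ has gap at most $1/T$ on $(1-1/T)\theta^\star+\Theta/T$. The maximum is thus at least $\log\mathrm{Vol}(\Theta)-d\log T-a/T$. It is also at most $\log\mathrm{Vol}(\Theta)-a\Delta_{\theta^\star}(w)$. This proves the gap bound.

Let $h$ be an affine function that is nonnegative on $\Theta$, and let $\theta\in\Theta$. Restrict $\int h(\xi)\exp(-a\Delta_\xi(w))\,d\xi$ to $(1-s)\Theta+s\theta$ and change variables. Since the gap is convex and nonnegative,
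$$h(m)\ge(1-s)^d\exp(-sa\Delta_\theta(w))\,\big((1-s)h(m)+sh(\theta)\big).$$
Differentiating at $s=0$ and using $h(m)\le2h(\theta^\circ)$ gives
$$h(\theta)\le(d+1+a\Delta_\theta(w))\,h(m)\le k\,h(\theta^\circ).$$
Thus every such $h$ is nonnegative at $(k\theta^\circ-\theta)/(k-1)$, and this point lies in $\Theta$. $\square$

The next lemma is an analogue of co-coercivity for smooth convex functions. Centering makes it valid at the boundary of $\Theta$.

**Lemma A.4.** Let $w$ be centered, $\theta,\theta+\delta\in\Theta$ and $\epsilon\ge b$. If $VQ_{\theta,\epsilon}(\delta)\le\kappa^2\epsilon/\log T$, then
$$|\Delta_{\theta+\delta}(w)-\Delta_\theta(w)|\le C\kappa\,(\Delta_\theta(w)+\epsilon).$$

*Proof.* Write $f(\zeta)=\Delta_\zeta(w)$ and $M=f(\theta)+f(\theta+\delta)+\epsilon$. For $\tau\ge0$, put
$$\zeta_\tau=\theta+\tau\theta^\circ,\qquad f_0(\tau)=f(\zeta_\tau),\qquad f_1(\tau)=f(\zeta_\tau+\delta).$$
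The function $f$ is sublinear, with $f(\theta^\circ)=0$ and $f(-\theta^\circ)\le1$. Hence $f_0$ and $f_1$ are convex, nonincreasing, 1-Lipschitz and $[0,M]$-valued.

If $\Delta_{\zeta_\tau}(\pi)\le M$, then $\langle\theta,w(\pi)-w\rangle\le\langle\zeta_\tau,w(\pi)-w\rangle\le M$, so $\Delta_\theta(\pi)\le2M$. By (3),
$$VQ_{\zeta_\tau,M}(\delta)\le2\kappa^2M/\log T.\tag{6}$$
Let $\tau_0=2(d+1)M/(\kappa b)$. From (4) and $M\ge b$,
$$\tau_0\ge1/\kappa,\qquad\tau_0v\le4\kappa^2M,\qquad v\log T\le\kappa^3M,\qquad\tau_0\le\kappa MT.\tag{7}$$
Below we apply Lemma A.2 at level $M$ with $\mu=1+\tau$. In each application, (6) and (7) give $\eta\le C\kappa M\le M$.

*Step 1: comparison at $\tau_0$.* Apply (5) with $k=\kappa\tau_0$ to $\theta$ and to $\theta+\delta$. This gives $\zeta_{\tau_0}\pm\delta/\kappa\in(1+\tau_0)\Theta$. By Lemma A.2,
$$J_0:=J(\zeta_{\tau_0}-\delta/\kappa,\ \zeta_{\tau_0}+\delta/\kappa)\le C\kappa M.$$
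On $[-1/\kappa,1/\kappa]$, the convex function $s\mapsto f(\zeta_{\tau_0}+s\delta)$ lies $J_0/2$ below its chord at $0$, and hence at most $J_0$ below it everywhere. The chord is nonnegative and is at most $M+J_0$ at $0$. Its slope therefore has magnitude at most $\kappa(M+J_0)$. Consequently,
$$|f_0(\tau_0)-f_1(\tau_0)|\le C\kappa M.\tag{8}$$

*Step 2: transport to $\tau=0$.* Let $\tau_j=\tau_0(1+\kappa)^{-j}$, and let $m$ be the first index with $\tau_m\le\kappa M$. By (7), $m\le3\log(T)/\kappa$. For $j\ge1$, set $J_j=J(\zeta_{\tau_j},\zeta_{\tau_j}+\delta)$. Lemma A.2 gives
$$\sum_{j=1}^mJ_j\le C\big(mv+\tau_0v/\kappa+m\kappa^2M/\log T\big)\le C\kappa M.$$

For $1\le j\le m$, let $\tau'=2\tau_j-\tau_{j+1}$. By (2) and subadditivity,
$$f_0(\tau_j)+f_1(\tau_j)-J_j=f(2\zeta_{\tau_j}+\delta)\le f_0(\tau')+f_1(\tau_{j+1}).$$
Since $\tau_{j-1}-\tau_j=(1+\kappa)(\tau'-\tau_j)$, convexity yields
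$$f_0(\tau_j)-f_0(\tau_{j-1})\le(1+\kappa)\big(f_0(\tau_j)-f_0(\tau')\big)\le(1+\kappa)\big(f_1(\tau_{j+1})-f_1(\tau_j)+J_j\big).$$
Sum over $j$, and use the monotonicity of $f_1$ and the bound $f_0(0)\le f_0(\tau_m)+\kappa M$. This gives
$$f_0(0)-f_0(\tau_0)\le f_1(0)-f_1(\tau_0)+C\kappa M.$$
The same argument applies with $f_0$ and $f_1$ exchanged. With (8), we obtain $|f(\theta)-f(\theta+\delta)|\le C\kappa M$. For small $\kappa$, this also gives $M\le4f(\theta)+2\epsilon$, and the claim follows. $\square$

**Lemma A.5.** Let $w,w'$ be centered, $\mu\ge1$, $\zeta,\zeta+\delta\in\mu\Theta$ and $\epsilon\ge\mu b$. Then
$$|\langle\delta,w-w'\rangle|\le C\big(\Delta_\zeta(w)+\Delta_\zeta(w')+\epsilon\big)\Big(\kappa+\frac{V\log T}{\kappa\epsilon}Q_{\zeta,\epsilon}(\delta)\Big).$$

*Proof.* Let $x=VQ_{\zeta,\epsilon}(\delta)\log(T)/(\kappa^2\epsilon)$ and $s=1/(1+x)$. Since $s^2x\le1\le\mu$, Lemma A.4 applies to $(\zeta/\mu,s\delta/\mu,\epsilon/\mu)$. Use it for both brackets in
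$$s\langle\delta,w-w'\rangle=[\Delta_{\zeta+s\delta}(w)-\Delta_\zeta(w)]-[\Delta_{\zeta+s\delta}(w')-\Delta_\zeta(w')],$$
and divide by $s$. $\square$

### A.3 A small menu of policies

Define a potential on $\mathcal K$ by
$$\Gamma(w)=\max_{\xi_1,\dots,\xi_d\in\Theta}\Big\{\log|\det(\xi_1,\dots,\xi_d)|-\sum_{j=1}^d\log(\Delta_{\xi_j}(w)+b)\Big\}.$$
Since $b\ge1/T$, its values lie in an interval of length $d\log(2T)$.

Fix an *anchor* $w_0\in\mathcal K$, and let $\xi_1,\dots,\xi_d$ attain $\Gamma(w_0)$. Set
$$y_j=\frac{\xi_j}{\Delta_{\xi_j}(w_0)+b},\qquad g_j(w)=1+\langle y_j,w-w_0\rangle=\frac{\Delta_{\xi_j}(w)+b}{\Delta_{\xi_j}(w_0)+b},\qquad\Lambda=d+\sum_jg_j.$$
The function $\Lambda$ is affine, $\Lambda(w_0)=2d$, and $d\le\Lambda\le2dT$ on $\mathcal K$.

Let $u_1,\dots,u_d$ be the basis dual to $y_1,\dots,y_d$, and let $\omega_0(\theta)=\max_j|\langle\theta,u_j\rangle|$. Expanding $\theta$ in the basis $(y_j)$ gives, for $w\in\mathcal K$,
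$$|\langle\theta,w-w_0\rangle|\le\omega_0(\theta)\sum_j|g_j(w)-1|\le\omega_0(\theta)\Lambda(w).\tag{9}$$

**Lemma A.6.** There is a menu of policies $\pi_1^\pm,\dots,\pi_d^\pm,e$, all with $\Lambda\le4d$, such that:

(a) $\langle\theta,w(\pi_j^\pm)-w_0\rangle\le\pm\langle\theta,u_j\rangle+b$ for all $\theta\in\Theta$;

(b) $\Sigma(\pi)\preceq\Lambda(\pi)\Sigma(e)$ for every policy $\pi$.

*Proof.* Replacing $y_j$ by $\theta/(\Delta_\theta(w_0)+b)$ cannot increase $|\det(y_1,\dots,y_d)|$. Hence $|\langle\theta,u_j\rangle|\le\Delta_\theta(w_0)+b$. By the minimax theorem,
$$\min_{w\in\mathcal K}\max_{\theta\in\Theta}\langle\theta,w-w_0\mp u_j\rangle=\max_{\theta\in\Theta}\{-\Delta_\theta(w_0)\mp\langle\theta,u_j\rangle\}\le b.$$
This proves (a). Taking $\theta=\xi_k$ in (a) gives $g_k(\pi_j^\pm)\le2+\mathbf 1[k=j]$, so $\Lambda(\pi_j^\pm)\le4d$.

Among policies with $\Lambda\le4d$, let $e$ maximize the determinant of $\Sigma(\cdot)$ on the sum of the ranges of their matrices. First-order optimality gives $\mathrm{tr}(\Sigma(e)^{-1}\Sigma(\pi))\le d$ on that space. Hence $\Sigma(\pi)\preceq d\,\Sigma(e)$ for all such policies.

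For an arbitrary $\pi$, mix it with weight $d/\Lambda(\pi)$ into a policy with mean $w_0$. The mixture has $\Lambda\le3d$, which proves (b). $\square$

### A.4 Changing the context distribution

A mixture $\pi^\sharp$ of members of $\Pi_0$ *implements* $\pi$ if, under $\mathcal G$, the means of $g(z)$ under $\pi^\sharp$ and $\pi$ differ by at most $1/T$ for all $g\in\mathcal Q$.

Every policy has an implementation. Indeed, for each $g\in\mathcal Q$, some member of $\Pi_0$ has mean at most that of $\pi$ plus $1/T$. The minimax theorem gives one mixture that works for all $g$, and $\mathcal Q=-\mathcal Q$.

A superscript $\mathcal G'$ denotes a quantity computed under $\mathcal G'$. Write $\mathcal E(\pi)=w^{\mathcal G'}(\pi^\sharp)-w(\pi)$.

**Lemma A.7.** Let $\rho=C\rho_n$ with $C$ large enough. Suppose that $\mathcal G,\mathcal G'\in\mathfrak C_n$ and that $\pi^\sharp$ implements $\pi$. For all $\theta\in\Theta$ and $\delta\in\Theta-\Theta$,
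$$|\Delta^{\mathcal G'}_\theta(\pi^\sharp)-\Delta_\theta(\pi)|\le\sqrt{\rho\Delta_\theta(\pi)}+\rho,\tag{10}$$
$$|\langle\delta,\mathcal E(\pi)\rangle|\le\sqrt\rho\,\|\delta\|_{\Sigma(\pi)}+\rho,\tag{11}$$
$$|\delta^\top(\Sigma^{\mathcal G'}(\pi^\sharp)-\Sigma(\pi))\theta|\le\sqrt\rho\,\|\delta\|_{\Sigma(\pi)}+\rho.\tag{12}$$

*Proof.* Let $h$ be one of the functions (1). The constraints for $h^2$, together with $h^4\le h^2$, give $\mathbb E_{\mathcal G'}h^2\le3\mathbb E_{\mathcal G}h^2+6\rho_n$. The constraints for $h$ then give
$$|\mathbb E_{\mathcal G'}h-\mathbb E_{\mathcal G}h|\le C\big(\sqrt{\rho_n\mathbb E_{\mathcal G}h^2}+\rho_n\big).$$
Moving the parameters off the net changes $h$ uniformly by $O(1/T)=O(\rho_n)$, so this holds for all $\theta$ and $\delta$.

The first function in (1) satisfies $h^2\le h$, and the other two satisfy $h^2\le\langle\delta,z\rangle^2$. Average over the mixture $\pi^\sharp$ using Jensen's inequality. Finally, replace $\pi^\sharp$ by $\pi$ in the expectations under $\mathcal G$, which changes each by at most $1/T$. $\square$

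## Appendix B. Proof of Theorem 4.1

Fix an epoch, which has at most $n$ rounds, and a confidence set $\mathfrak C_n$ that contains $\mathcal G$. We show that the game in Algorithm 1 has value at most $Cd^7V\log^3T$.

The strategy constructed below uses $\mathcal G$ as a reference. It serves only to bound the value of this game, in which nature may use any $\mathcal G'\in\mathfrak C_n$.

Set $\kappa=c/d$ for a small universal constant $c$, and set $b=dv\log(T)/\kappa^3+\rho/\kappa^2$. Then
$$1/T\le\rho\le b,\qquad n\rho\le Cd^2\log T,\qquad nb=O(d^4V\log T).\tag{13}$$

### B.1 Reduction to a prior

For each $i\in\Theta_0$, choose a policy $\pi^{(i)}$ whose mean is the centered point given by Lemma A.3. Fix an implementation of each. By (10), for every $\mathcal G'\in\mathfrak C_n$ and $\theta\in\Theta$, some $\pi^{(i)\sharp}$ has gap at most $Cb\log T$ at $\theta$ under $\mathcal G'$.

Apply this to the expected average of $\theta_t$ over the epoch, which lies in $\Theta$. Up to an additive $Cnb\log T$, it suffices to bound the regret against each $\pi^{(i)\sharp}$.

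An *environment* consists of a distribution $\mathcal G'\in\mathfrak C_n$, a strategy of nature and an index $i$. There are finitely many tables, and the payoffs are bounded. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior over environments. Fix such a prior.

### B.2 The Bayesian strategy

Let $\mathbb E_t$ condition on the selections from $\Pi_0$ and the signals in the epoch before round $t$. Put
$$W=w(\pi^{(i)}),\qquad\bar w_t=\mathbb E_tW,\qquad\bar\theta_t=\mathbb E_t\theta_t.$$
Then $\bar w_t$ is a martingale in $\mathcal K$.

We divide the epoch into blocks. A block that starts at time $t_0$ uses the anchor $w_0=\bar w_{t_0}$ and its menu, with fixed implementations. A new block starts at the first time $t$ with $\sum_j|g_j(\bar w_t)-1|>1/4$. Within a block, $\mathbb E_t\Lambda(W)=\Lambda(\bar w_t)\le3d$.

In round $t$, use Lemma A.6(a) to choose a menu policy $\pi^\downarrow$ with $\langle\bar\theta_t,w(\pi^\downarrow)-w_0\rangle\le-\omega_0(\bar\theta_t)+b$. Let
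$$\pi_t=(1-\gamma)\pi^\downarrow+\gamma e,\qquad\gamma=1/(20d).$$
Select a member of $\Pi_0$ from the corresponding mixture $\pi_t^\sharp$ of implementations. This mixture implements $\pi_t$.

For each block, define a hidden summary $\Xi$. It consists of $i$ and the nearest points in $\mathcal N$ to $\mathcal E(\pi^{(i)})$ and to $\mathcal E(\pi)$ for the $2d+1$ menu policies $\pi$. Given the history at the start of the block, $\Xi$ takes at most $N$ values, where $\log N\le Cd^2\log T$.

Finally, let
$$\delta_t=\mathbb E_t[\theta_t\mid\Xi]-\bar\theta_t.$$
Both $\bar\theta_t$ and $\bar\theta_t+\delta_t$ lie in $\Theta$, and $\mathbb E_t\delta_t=0$.

### B.3 Bounding the regret of one round

**Lemma B.1.** The conditional regret $r_t$ of round $t$ satisfies
$$r_t\le Cb+\frac{CV\log T}{\kappa}\,\mathbb E_t\big[\Lambda(W)\|\delta_t\|^2_{\Sigma(e)}\big].$$

*Proof.* Let $D=\mathcal E(\pi_t)-\mathcal E(\pi^{(i)})$, so that $r_t=\mathbb E_t\langle\theta_t,w(\pi_t)-W+D\rangle$. Given the history, $\Xi$ determines $W$, and it determines $D$ to within $2/T$ in $\|\cdot\|_\Theta$. We may therefore replace $\theta_t$ by $\bar\theta_t+\delta_t$ at a cost of $4/T$:
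$$r_t\le\langle\bar\theta_t,w(\pi_t)-\bar w_t\rangle+\mathbb E_t\langle\delta_t,\bar w_t-W\rangle+\mathbb E_t\langle\bar\theta_t,D\rangle+\mathbb E_t\langle\delta_t,D\rangle+\frac4T.\tag{14}$$
Put $\omega=\omega_0(\bar\theta_t)+b$.

*First term.* By (9) and the definition of a block, this term is at most
$$\big(-(1-\gamma)+4d\gamma+\tfrac14\big)\omega_0(\bar\theta_t)+b\le-\omega/2+2b.$$

*An auxiliary parameter.* Let $y=2\omega\sum_jy_j$ and $\zeta=\bar\theta_t+y$. There is $\mu\in[1,1+2d\omega/b]$ with $y\in(\mu-1)\Theta$ and $\zeta,\zeta+\delta_t\in\mu\Theta$. Thus $\epsilon:=3d\omega\ge\mu b$.

Since $\langle y,w-w_0\rangle=2\omega(\Lambda(w)-2d)$, inequality (9) gives, for $w\in\mathcal K$,
$$\omega(\Lambda(w)-4d)\le\langle\zeta,w-w_0\rangle\le\omega(3\Lambda(w)-4d).$$
Consequently,
$$\omega(\Lambda(w)-4d)\le\Delta_\zeta(w)\le3\omega\Lambda(w),\qquad\Delta_y(w)\le2\omega\Lambda(w).\tag{15}$$
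In particular, $\Delta_\zeta(\pi)\le\epsilon$ implies $\Lambda(\pi)\le7d$. By Lemma A.6(b), $Q_{\zeta,\epsilon}(\delta_t)\le7d\|\delta_t\|^2_{\Sigma(e)}$.

*Second term.* Apply Lemma A.5 to $W$ and an independent posterior copy of $W$, and average over the copy. Using (15) and $\Lambda(\bar w_t)\le3d\le3\Lambda(W)$, we get
$$\langle\delta_t,\bar w_t-W\rangle\le C\Lambda(W)\Big(\kappa\omega+\frac{V\log T}\kappa\|\delta_t\|^2_{\Sigma(e)}\Big).$$

*Third term.* The right side of (10) is at most $\kappa\Delta_\theta(\pi)+\rho/\kappa$. Subtracting (10) for two policies shows that, for any $\xi\in\mu'\Theta$,
$$|\langle\xi,D\rangle|\le\kappa\big(\Delta_\xi(\pi_t)+\Delta_\xi(W)\big)+2\mu'\rho/\kappa.$$
Use this for $\xi=\zeta$ and $\xi=y$. Since $\bar\theta_t=\zeta-y$ and $\mu\rho/\kappa\le\kappa\mu b\le3\kappa d\omega$, the bounds (15) give $\mathbb E_t\langle\bar\theta_t,D\rangle\le C\kappa d\omega$.

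*Fourth term.* By (11) and Lemma A.6(b),
$$\langle\delta_t,D\rangle\le\|\delta_t\|^2_{\Sigma(\pi_t)}+\|\delta_t\|^2_{\Sigma(\pi^{(i)})}+3\rho\le5\Lambda(W)\|\delta_t\|^2_{\Sigma(e)}+3\rho.$$

The total coefficient of $\omega$ in (14) is at most $-1/2+C\kappa d$. We choose $c$ small enough that this is nonpositive. $\square$

The constant $c$ is now fixed and is absorbed into $C$ below.

### B.4 Bounding the information

Let $\bar P_t$ be the law of the selection and signal in round $t$, given the history. Let $P_t^\Xi$ be their law given also $\Xi$, and write $\mathrm{KL}_t=\mathrm{KL}(P_t^\Xi\|\bar P_t)$.

**Lemma B.2.** We have $\|\delta_t\|^2_{\Sigma(e)}\le Cd\,(\mathrm{KL}_t+\rho)$.

*Proof.* Fix the history and a value of $\Xi$, and let $\delta$ be the corresponding value of $\delta_t$. Put $\sigma=\|\delta\|_{\Sigma(\pi_t)}$ and $\varphi=\langle\delta,O_t\rangle$. Then $\varphi$ is within $2/T$ of $\ell_t\langle\delta,z_t\rangle$.

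Condition on any environment in the support of the posterior, on the full past and on $\theta_t$. By (12), the mean of $\varphi$ is within $\sqrt\rho\,\sigma+3\rho$ of $\delta^\top\Sigma(\pi_t)\theta_t$. Since $\delta$ is a difference of two points of $\Theta$, (12) also bounds the second moment of $\varphi$ by $C(\sigma^2+\rho)$.

The Cauchy–Schwarz inequality gives
$$|\mathbb E_P\varphi-\mathbb E_{\bar P}\varphi|^2\le2\big(\mathbb E_P\varphi^2+\mathbb E_{\bar P}\varphi^2\big)\sum\big(\sqrt P-\sqrt{\bar P}\big)^2,$$
and the last sum is at most $\mathrm{KL}(P\|\bar P)$. Applying this to $P_t^\Xi$ and $\bar P_t$ yields
$$\sigma^2-2\sqrt\rho\,\sigma-6\rho\le C\sqrt{(\sigma^2+\rho)\,\mathrm{KL}_t}.$$
Thus $\sigma^2\le C(\mathrm{KL}_t+\rho)$. The claim follows from $\Sigma(\pi_t)\succeq\gamma\Sigma(e)$. $\square$

**Lemma B.3.** Over the whole epoch, $\mathbb E\sum_t\Lambda(W)\,\mathrm{KL}_t\le Cd^5\log^2T$, where $\Lambda$ and $\Xi$ are those of the current block.

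*Proof.* Consider a block that starts at $t_0$. Let $t_1$ be the time just after its last round, and let $q_t$ be the posterior of its summary $\Xi$. By Bayes' rule,
$$\mathbb E_t[\Lambda(W)\,\mathrm{KL}_t]=\mathbb E_t\Big[\Lambda(W)\log\frac{q_{t+1}(\Xi)}{q_t(\Xi)}\Big].$$
The weight $\Lambda(W)$ is constant over the block, so the sum telescopes. Its conditional expectation is at most $\mathbb E_{t_0}[\Lambda(W)\log(1/q_{t_0}(\Xi))]$.

Since $\mathbb E_{t_0}\Lambda(W)=2d$, the weights $\tilde q=q_{t_0}\Lambda/(2d)$ form a probability vector, and $\tilde q\le Tq_{t_0}$. The block therefore contributes at most
$$2d\sum\tilde q\log(T/\tilde q)\le2d\log(TN)\le Cd^3\log T.$$

It remains to count the blocks. The definition of $\Gamma$ gives $\Gamma(w)-\Gamma(w_0)\ge-\sum_j\log g_j(w)$. Optional stopping gives $\mathbb E_{t_0}g_j(\bar w_{t_1})=1$. With $\chi(x)=x-\log(1+x)\ge0$, we obtain
$$\mathbb E_{t_0}\big[\Gamma(\bar w_{t_1})-\Gamma(\bar w_{t_0})\big]\ge\mathbb E_{t_0}\sum_j\chi\big(g_j(\bar w_{t_1})-1\big).$$

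The function $\chi$ is convex, increases on $[0,\infty)$, and satisfies $\chi(x)\ge\chi(|x|)$. If another block follows, the last sum is thus at least $d\,\chi(1/(4d))\ge1/(48d)$. Summing over blocks and using the range of $\Gamma$, their expected number is at most $1+48d^2\log(2T)$. $\square$

### B.5 Completing the proof

By Lemmas B.1 and B.2,
$$r_t\le Cb+Cd^3V\rho\log T+Cd^2V\log(T)\,\mathbb E_t[\Lambda(W)\,\mathrm{KL}_t].$$
Lemma B.3 and (13) now bound the Bayesian regret by $Cd^7V\log^3T$. By Appendix B.1, the same bound holds for the value of the epoch game.

Finally, run Algorithm 1 and condition on the first $n$ rounds. If $\mathcal G\in\mathfrak C_n$, the continuation is among the cases covered by the epoch game, so its conditional regret is at most that value. The opposite event has probability at most $1/T$ and contributes at most $1$. Summing over the $O(\log T)$ epochs proves Theorem 4.1. $\square$

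## Appendix C. Proofs of Theorems 4.2 and 4.3

Constants in this appendix may depend on $d,\beta,\Delta_*,\lambda$.

### C.1 Proof of Theorem 4.2

By Theorem 4.1, it suffices to bound $\mathfrak R_T^{\rm sto}$. We use standard stochastic arguments (compare Papini et al., 2021).

By John's theorem, we may choose coordinates with $\|z\|_2\le1$ and $\|\theta\|_2\le\sqrt d$. Run OFUL, and write $r_t=\Delta_\theta(A_t\mid X_t)$ and $G_t=I+\sum_{s<t}z_sz_s^\top$. Abbasi-Yadkori et al. (2011, Theorem 2, Lemma 11 and the proof of Theorem 3) show that, with probability at least $1-1/T$,
$$r_t^2\le C\log(T)\,\|z_t\|^2_{G_t^{-1}}\ \text{ for all }t\le T,\qquad\sum_tr_t^2\le C\log^2T.\tag{16}$$
The margin condition gives $\mathbb P(\mathrm{gap}_\theta(X)\le h)\le(h/\Delta_*)^\beta$ for every $h>0$.

(i) For any $h>0$, we have $r_t\le h\mathbf 1[\mathrm{gap}_\theta(X_t)\le h]+r_t^2/h$. Thus
$$\mathfrak R_T^{\rm sto}\le CTh^{1+\beta}+C\log^2(T)/h+1.$$
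Take $h=T^{-1/(2+\beta)}$.

(ii) Let $\Sigma^*=\Sigma(\pi_\theta)$, $h_0=\Delta_*(\lambda/2)^{1/\beta}$ and $z_s^*=\phi(\pi_\theta(X_s),X_s)$. The matrices
$$M_s=z_s^*z_s^{*\top}\mathbf 1[\mathrm{gap}_\theta(X_s)>h_0]$$
are i.i.d., with $M_s\preceq\Sigma^*/\lambda$ and $\mathbb EM_s\succeq\Sigma^*/2$. The matrix Chernoff bound (Tropp, 2012), applied on the range of $\Sigma^*$, gives $\sum_{s\le t}M_s\succeq t\Sigma^*/4$ except with probability $d\exp(-\lambda t/16)$.

We have $z_sz_s^\top\succeq M_s$ unless $r_s>h_0$, and by (16) this exception occurs at most $C\log^2T$ times. With probability at least $1-2/T$, it follows that $G_t\succeq t\Sigma^*/8\succeq\lambda t\,z_tz_t^\top/8$ for all $C\log^2T\le t\le T$.

For these rounds, (16) gives $r_t\le h_t\mathbf 1[\mathrm{gap}_\theta(X_t)\le h_t]$, where $h_t=C\sqrt{\log(T)/t}$. Therefore
$$\mathfrak R_T^{\rm sto}\le C\log^2T+C\sum_th_t^{1+\beta}=\widetilde O(T^{(1-\beta)/2}).\qquad\square$$

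### C.2 Proof of Theorem 4.3

We use one-armed problems of the type studied by Goldenshluger and Zeevi (2009). Let
$$\phi(1,x)=0,\qquad\phi(2,x)=(x,1)/4,\qquad\Theta=\{(1,-s):|s|\le1/2\}.$$
Let $\mathbb P(|X|\le x)=x^\beta$ for $x\in[0,1]$. In the first instance $X\ge0$, and in the second $X$ is symmetric.

An interval of length $l$ has mass at most $l^\beta$, so the margin condition holds uniformly on $\Theta$. In the second instance, arm 2 is always optimal on $[-1,-1/2)$, which gives the spanning condition.

For $\theta=(1,0)$ and $\theta'=(1,-s)$ with $0<s\le1/2$, equation (2) gives
$$J(\theta,\theta')=\tfrac14\mathbb E\big[\min\{X,s-X\}\mathbf 1[0<X<s]\big]\ge c\,s^{1+\beta}$$
for some $c>0$. Let $p$ be the probability that $\bar\pi_\theta$ plays arm 2. Lemma A.1 says that
$$Ts^2p\le1\quad\Longrightarrow\quad c\,s^{1+\beta}\le4v.\tag{17}$$

In the second instance, take $s=1/(2\sqrt T)$. This gives $V=\Omega(T^{(1-\beta)/2})$.

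In the first instance, $v\ge\Delta_\theta(\bar\pi_\theta)\ge\frac14\int_0^pu^{1/\beta}du$, so $p\le Cv^{\beta/(1+\beta)}$. Take $s=(5v/c)^{1/(1+\beta)}$. If $s>1/2$, then $V=\Omega(T)$. Otherwise, (17) forces $Ts^2p>1$. Hence $Tv^{(2+\beta)/(1+\beta)}=\Omega(1)$, that is, $V=\Omega(T^{1/(2+\beta)})$. $\square$

## Appendix D. Proof of Theorem 4.4

Implicit constants depend only on $\lambda,\Delta_*,r$. Write $w_t=w(\pi_{\vartheta_t})$ and $\Sigma_t=\Sigma(\pi_{\vartheta_t})$. Here $\mathbb E_t$ conditions on everything before $X_t$, including $\theta_t$. The update rule gives
$$\theta_t=m_{t-1}+\Sigma_t^{-1}\mathbb E_t[m_t-m_{t-1}].\tag{18}$$

*Moments.* We have
$$m_t=\sum_{s\le t}(I-z_tz_t^\top)\cdots(I-z_{s+1}z_{s+1}^\top)\,\ell_sz_s.$$
Each factor is a contraction, and $\mathbb E_t\|(I-z_tz_t^\top)x\|_2^2\le(1-\lambda)\|x\|_2^2$. The $s$-th summand thus has norm at most $1$ and second moment at most $(1-\lambda)^{t-s}$. Minkowski's inequality gives $\|m_t\|_{L^8}\le8/\lambda$. Since projection is nonexpansive, $\|\vartheta_{t+1}-\vartheta_t\|_{L^8}=O(1/t)$.

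*Summation by parts.* If $\pi_\theta(x)\ne\pi_{\theta'}(x)$, then $\mathrm{gap}_\theta(x)\le2\|\theta-\theta'\|_2$. By the margin and eigenvalue conditions, $w(\pi_\theta)$ and $\Sigma(\pi_\theta)^{-1}$ are therefore bounded and Lipschitz on $\Theta^+$. For any bounded Lipschitz matrix-valued function $G$ on $\Theta^+$, summation by parts and Hölder's inequality give
$$\Big\|\sum_{s\le t}G(\vartheta_s)(m_s-m_{s-1})\Big\|_{L^4}=O(\log(2t)).\tag{19}$$

*The projection is rarely active.* By (18), $\sum_{s\le t}(\theta_s-m_{s-1})$ equals $\sum_{s\le t}\Sigma_s^{-1}(m_s-m_{s-1})$ minus a martingale whose increments are bounded in $L^4$. By (19) and Burkholder's inequality, its $L^4$ norm is $O(\sqrt t)$. Since $\frac1t\sum_{s\le t}\theta_s\in\Theta$, Markov's inequality gives $\mathbb P(\vartheta_t\ne\bar m_t)=O(t^{-2})$.

*Regret.* For a comparator with mean feature $w^*$, equation (18) writes the regret as
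$$\mathbb E\sum_t\langle m_{t-1},w(\pi_{\bar m_t})-w^*\rangle+\mathbb E\sum_t\langle m_{t-1},w_t-w(\pi_{\bar m_t})\rangle+\mathbb E\sum_t\langle m_t-m_{t-1},\Sigma_t^{-1}(w_t-w^*)\rangle.$$

The point $w(\pi_{\bar m_t})$ minimizes $\sum_{s\le t}\langle m_{s-1},\cdot\rangle$ over $\mathcal K$. The first sum is therefore nonpositive by the be-the-leader inequality (Kalai and Vempala, 2005). By Cauchy–Schwarz, the $t$-th term of the second sum has expectation $O(1/t)$. The third sum has expectation $O(\log T)$ by (19). Hence $R_T=O(\log T)$. $\square$
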